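\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title{The Symmetric Two-Armed Bernoulli Bandit with a Time-Varying Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kobzar and Kohn showed that in the symmetric two-armed Bernoulli bandit with $\pm1$ rewards and a vanishing gap, the worst gap inflicts pseudoregret $.530\sqrt T$ and regret $.572\sqrt T$ on the optimal player, who is myopic. We determine exactly how far these lower bounds can be raised if the gap, still vanishing and still chosen in advance, may change in size and sign. To leading order, the minimax pseudoregret becomes $\sqrt{(1-2/\pi)T}\approx.603\sqrt T$, and the minimax regret becomes $c\sqrt T$ for an explicit $c\approx.611$. The myopic player is no longer optimal. Moreover, no player is optimal for both criteria, and no player attains the optimal pseudoregret without knowing the horizon. The method also gives, for every number of experts, the exact leading constant for prediction with expert advice against an oblivious adversary when the feedback is very noisy.
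\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a \emph{two-armed bandit}, a \emph{player} repeatedly samples one of two \emph{arms}, sees only the reward of that arm, and tries to earn nearly as much as the better arm. The bandit is \emph{symmetric} if the rewards are $\pm1$ and their means are $\eps$ and $-\eps$. We call $\eps$ the \emph{gap}, although the means differ by $2\eps$. A success on one arm then carries the same information as a failure on the other, so there is no need to explore.

Kobzar and Kohn \cite{KK}, building on Bayesian results of Feldman \cite{Fel} and Bather \cite{Bat}, solved this problem as the horizon $T$ grows and $\eps\to0$. They proved that the \emph{myopic} player, who samples the arm favored by the observations so far, is minimax optimal for both regret and pseudoregret at every horizon. They then evaluated both quantities by solving heat equations. The worst gaps are of order $T^{-1/2}$ and give pseudoregret $.530\sqrt T$ and regret $.572\sqrt T$.

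One purpose of that analysis is to supply lower bounds for harder problems, including adversarial ones. However, as its authors point out, their adversary does nothing but set one gap. This paper asks how much more a symmetric instance with a vanishing gap can yield if the adversary sets a separate gap for each period.

\begin{tcolorbox}
\emph{The symmetric bandit with a time-varying gap.} Before the game, the adversary secretly fixes $\eps=(\eps_{-T},\dots,\eps_{-1})\in[-\delta,\delta]^T$. The rewards $g_{i,t}\in\{\pm1\}$ are independent, with $\E g_{1,t}=\eps_t$ and $\E g_{2,t}=-\eps_t$. For $t=-T,\dots,-1$:
\begin{enumerate}
\item The player draws an arm $I_t$ from a distribution $p_t$, which may depend on her earlier choices and observations.
\item She receives and observes $g_{I_t,t}$.
\end{enumerate}
\end{tcolorbox}

The \emph{regret} and \emph{pseudoregret} of a player $p$ are
\[
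R_T(p,\eps)=\E\max_{i}\sum_t(g_{i,t}-g_{I_t,t})
\quad\text{and}\quad
\bar R_T(p,\eps)=\max_{i}\E\sum_t(g_{i,t}-g_{I_t,t}).
\]
We write $R_T(p)=\sup_\eps R_T(p,\eps)$ and $R_T^*=\inf_pR_T(p)$, and define $\bar R_T(p)$ and $\bar R_T^*$ in the same way. Unless stated otherwise, $\delta=\delta_T$ satisfies
\begin{equation}\label{eq:regime}
\delta\to0\quad\text{and}\quad\delta\sqrt T\to\infty\qquad\text{as }T\to\infty .
\end{equation}
The first condition is the vanishing gap regime of \cite{KK}. The second makes all gaps of order $T^{-1/2}$ available. No regularity of $t\mapsto\eps_t$ is assumed.

Our results are the following.
\begin{enumerate}
\item The minimax pseudoregret is $(\sqrt{1-2/\pi}+o(1))\sqrt T$ (Theorem \ref{thm:pseudo}), and the minimax regret is $(c+o(1))\sqrt T$ with $c\approx.611$ (Theorem \ref{thm:regret}). In the hard instances the better arm never changes, and the gap grows just fast enough to offset what the player has learned. The matching players give more weight to recent observations.
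\item The myopic player has constant $\sqrt{2/\pi}\approx.798$ for both criteria (Proposition \ref{prop:myopic}). No other player can take over her role: none is asymptotically optimal for both criteria, and none is asymptotically optimal for pseudoregret at all horizons (Theorem \ref{thm:nouniversal}).
\item The analogous problem with $k$ experts has an explicit minimax constant for every $k$ (Theorem \ref{thm:experts}). This determines the leading term of the regret for experts whose losses are observed through a very noisy binary symmetric channel (Corollary \ref{cor:noisy}).
\end{enumerate}

The lower bounds come from a Bayesian calculation in which the player knows the gap sequence up to one sign. The main task is to show that the adversary gains nothing by concealing the sequence or letting it oscillate. We use a solution of the heat equation as a potential and sum by parts. This replaces the maximization over gap sequences by a separate finite-dimensional maximization at each time, which we solve exactly.

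Section \ref{sec:notation} fixes notation, and Section \ref{sec:main} states the results. Section \ref{sec:existing} compares them with earlier work, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Notation}\label{sec:notation}

As in \cite{KK}, the game ends at time $0$. The fraction of the game elapsed at time $t$ is $s_t=(T+t)/T$. Sums over $t$ run from $-T$ to $-1$.

We write $Z$ for a standard Gaussian variable or vector, and $\phi$ and $\Phi$ for the one-dimensional standard Gaussian density and distribution function. Let $\beta=2\Phi-1$, with $\beta(\infty)=1$ and $\phi(\infty)=0$. The Laplacian is $\Delta$, the coordinate vectors are $e_i$, and $\sgn0=0$. All constants refer to $\pm1$ rewards and should be halved for $0/1$ rewards.

\section{Main results}\label{sec:main}

\subsection{Reduction to a sequence of signs}\label{sec:reduction}

Let $\sigma_t=1$ if $I_t=1$ and $\sigma_t=-1$ otherwise, and set $X_t=\sigma_tg_{I_t,t}$. Given the past and the player's internal randomness, $X_t$ has mean $\eps_t$ whichever arm is sampled. Hence the $X_t$ are independent signs with means $\eps_t$. A player is simply a randomized rule for choosing $\sigma_t$ from $(X_\tau)_{\tau<t}$. Put
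\[
A=\frac1{\sqrt T}\sum_t\eps_t,\qquad
G(p,\eps)=\frac1{\sqrt T}\,\E\sum_tg_{I_t,t}=\frac1{\sqrt T}\sum_t\eps_t\,\E\sigma_t .
\]
Then
\begin{equation}\label{eq:exact}
\frac{\bar R_T(p,\eps)}{\sqrt T}=|A|-G(p,\eps),\qquad
\frac{R_T(p,\eps)}{\sqrt T}=\E|Y|-G(p,\eps),\qquad
Y=\sum_t\frac{g_{1,t}-g_{2,t}}{2\sqrt T}.
\end{equation}

Along any sequence of admissible $\eps$, the variable $Y-A$ has bounded variance and converges in law to $Z/\sqrt2$. It therefore converges in the Wasserstein distance $W_1$, so $\E|Y|=\E|A+Z/\sqrt2|+o(1)$ uniformly in $\eps$. For $A\ge0$ and any $a$,
\[
\E|A+Z/\sqrt2|\ \ge\ \E\big[(A+Z/\sqrt2)\sgn(Z+a)\big]=\sqrt2\,\phi(a)+\beta(a)A,
\]
with equality at $a=\sqrt2A$. Consequently, uniformly in $p$ and $\eps$,
\begin{equation}\label{eq:dual}
\frac{R_T(p,\eps)}{\sqrt T}=\sup_{0<a<\infty}\big[\sqrt2\,\phi(a)+\beta(a)|A|-G(p,\eps)\big]+o(1).
\end{equation}
The pseudoregret corresponds to $a=\infty$ in the bracket.

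\subsection{Growing gaps and weighted players}\label{sec:weights}

We begin with the calculation that motivates the definitions. Suppose the player is told that $\eps_t=\pm w(s_t)/\sqrt T$, with one unknown sign. After a fraction $s$ of the game, her signal-to-noise ratio is $x(s)=(\int_0^sw^2)^{1/2}$. Her rescaled pseudoregret is then about $\int_0^1wF(x)\,ds$, where $F(x)=2\Phi(-x)$. By the Cauchy--Schwarz inequality, this is at most $(\int_0^\infty2xF^2dx)^{1/2}$, and equality requires $wF(x)$ to be constant.

Accordingly, call $F:[0,a)\to(0,\infty)$, where $0<a\le\infty$, a \emph{profile} if it is smooth and nonincreasing and $\int_0^axF^2dx<\infty$. For $0\le r<b\le a$ and $0\le s<1$, define $\lambda_{r,b}>0$, $x(s)$ and $w(s)$ by
\begin{equation}\label{eq:weights}
\lambda_{r,b}^2=\int_r^b2zF(z)^2dz,\qquad
\int_r^{x(s)}2zF(z)^2dz=s\lambda_{r,b}^2,\qquad
w(s)=\frac{\lambda_{r,b}}{F(x(s))}.
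\end{equation}
Differentiating the middle equation gives
\begin{equation}\label{eq:clock}
x(s)^2=r^2+\int_0^sw^2 .
\end{equation}

For the bandit we use the profiles
\[
F_a(x)=\beta(a)-\beta(x),\qquad 0\le x<a .
\]
When $F=F_a$ and $(r,b)=(0,a)$, we denote the quantities in \eqref{eq:weights} by $\lambda(a)$, $x_a$ and $w_a$. Integration by parts gives
\begin{equation}\label{eq:dlambda}
\frac{d}{da}\lambda(a)^2=8\phi(a)\int_0^axF_a(x)\,dx=8\phi(a)\int_0^ax^2\phi(x)\,dx=4\phi(a)\beta(a)-8a\phi(a)^2,
\end{equation}
and therefore
\begin{equation}\label{eq:lambda}
\lambda(a)^2=\beta(a)^2+4\phi(a)^2-\frac2\pi .
\end{equation}

\begin{tcolorbox}
\emph{The growing gap adversary} with parameters $a$ and $S<1$ draws one fair sign. It uses that sign to set $\eps_t=\pm w_a(s_t)/\sqrt T$ while $s_t\le S$, and sets $\eps_t=0$ afterwards.

\medskip
\emph{The weighted player} with profile $F$ and parameters $0<r<b<a$ computes
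\begin{equation}\label{eq:xi}
\xi_t=\frac1{\sqrt T}\sum_{\tau<t}w(s_\tau)X_\tau,
\end{equation}
with $w$ given by \eqref{eq:weights}, and samples arm 1 with probability $\Phi(\xi_t/r)$.
\end{tcolorbox}

The restriction $0<r<b<a$ makes $w$ and $x$ smooth and positive on $[0,1]$. We will let $T\to\infty$ first and $(r,b)\to(0,a)$ afterwards.

All bounds for weighted players rest on the next lemma, which is proved in Appendix \ref{app:verification}. We state it in $\R^d$ for use in Section \ref{sec:experts}.

\begin{lemma}\label{lem:verification}
Fix a profile $F$ on $[0,a)$ and $0<r<b<a$. Let $\psi:\R^d\to[0,\infty)$ be $2$-Lipschitz and positively homogeneous of degree one. Set
\begin{equation}\label{eq:h}
\Psi(y)=\E\psi(y+Z),\qquad
h(x)=\sup_{y\in\R^d}\big[F(x)\Delta\Psi(y)+xF'(x)\Psi(y)\big].
\end{equation}
Let $X_t\in\{\pm1\}^d$ have means $\mu_t\in[-\delta,\delta]^d$, with all entries $X_{i,t}$ independent, and define $\xi_t$ by \eqref{eq:xi}. Then, for every $T\ge1$ and $\delta\le1$,
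\begin{equation}\label{eq:verification}
-\frac1{\sqrt T}\sum_t\E\langle\nabla\Psi(\xi_t/r),\mu_t\rangle
\le\frac1{\lambda_{r,b}}\Big(rF(r)\Psi(0)+\int_r^bh(x)\,dx\Big)+C(\delta^2+T^{-1/2}),
\end{equation}
where $C$ depends only on $d$, $F$, $r$ and $b$.
\end{lemma}

For the bandit we take $\psi_a(y)=|y|-\beta(a)y$. If $F_a$ is extended to $\R$ by the same formula, the corresponding function $\Psi_a$ satisfies
\begin{equation}\label{eq:Psia}
\Psi_a(y)=2\phi(y)-yF_a(y),\qquad\Psi_a'=-F_a,\qquad\Psi_a''=2\phi .
\end{equation}
A weighted player has $\E[\sigma_t\mid\xi_t]=\beta(\xi_t/r)$, so the left side of \eqref{eq:verification} is
\begin{equation}\label{eq:link}
-\frac1{\sqrt T}\sum_t\eps_t\,\E\Psi_a'(\xi_t/r)=\beta(a)A-G(p,\eps).
\end{equation}
The supremum in \eqref{eq:h} is described by the following lemma, proved in Appendix \ref{app:upper}.

\begin{lemma}\label{lem:maximizer}
Let $\alpha,a\in(0,\infty]$ and $0<x<\alpha$. For $F=F_\alpha$ and $\Psi=\Psi_a$, the supremum in \eqref{eq:h} is attained at a unique point $y(x,a)$, which lies in $(0,a)$. We have $y(x,\alpha)=x$. On $0<a<\infty$, the ratio $y(x,a)/a$ is a smooth decreasing function of $a$.
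\end{lemma}

\subsection{Asymptotically optimal pseudoregret}

The identity $y(x,\alpha)=x$ says that the worst position for the mean of the weighted player's statistic is, in the limit, the one produced by the growing gap adversary. This is why the upper and lower bounds agree.

\begin{theorem}\label{thm:pseudo}
Under \eqref{eq:regime},
\[
\lim_{T\to\infty}\frac{\bar R_T^*}{\sqrt T}=\bar c:=\lambda(\infty)=\sqrt{1-\frac2\pi}.
\]
The lower bound is approached by the growing gap adversaries with $a=\infty$ as $S\to1$. The upper bound is approached by the weighted players with profile $F_\infty$ as $(r,b)\to(0,\infty)$.
\end{theorem}

\subsection{Asymptotically optimal regret}

For regret, the adversary in effect also chooses the number $a$ in \eqref{eq:dual}. A small $a$ profits from the random fluctuations of the rewards, while a large $a$ profits from the player's mistakes. The player must handle all values of $a$ with one profile. The monotonicity in Lemma \ref{lem:maximizer} shows that she can do so at no cost.

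\begin{theorem}\label{thm:regret}
The function
\[
L(a)=\sqrt2\,\phi(a)+\lambda(a)
=\frac{e^{-a^2/2}}{\sqrt\pi}+\Big(\operatorname{erf}\big(a/\sqrt2\big)^2-\frac2\pi\big(1-e^{-a^2}\big)\Big)^{1/2}
\]
attains its maximum $c$ over $(0,\infty)$ at some $\alpha<\infty$, and $c>\bar c$. Under \eqref{eq:regime},
\[
\lim_{T\to\infty}\frac{R_T^*}{\sqrt T}=c .
\]
The lower bound is approached by the growing gap adversaries with $a=\alpha$, and the upper bound by the weighted players with profile $F_\alpha$.
\end{theorem}

Numerically, $\alpha\approx1.87$ and $c\approx.611$; the proofs do not use these values. The lower bounds in both theorems are proved in Appendix \ref{app:lower}, and the upper bounds in Appendix \ref{app:upper}.

\subsection{Nonexistence of a universally optimal player}

The myopic player $p^m$ chooses $\sigma_t=\sgn\sum_{\tau<t}X_\tau$ and breaks ties by a fair coin. She does badly when a long uninformative period is followed by a short period with a large gap.

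\begin{proposition}\label{prop:myopic}
Under \eqref{eq:regime}, both $\bar R_T(p^m)/\sqrt T$ and $R_T(p^m)/\sqrt T$ converge to $\sqrt{2/\pi}$.
\end{proposition}

For a constant gap, $p^m$ is optimal for both criteria and all horizons at once. The next theorem shows that neither property survives. Call a player \emph{horizon-free} if her rule in the $n$th round of play does not depend on $T$.

\begin{theorem}\label{thm:nouniversal}
There is an absolute constant $\kappa>0$ such that, under \eqref{eq:regime}:
\begin{enumerate}
\item $\displaystyle\liminf_{T\to\infty}\ \inf_p\big(\bar R_T(p)+R_T(p)\big)/\sqrt T\ge\bar c+c+\kappa$;
\item every horizon-free player $p$ satisfies $\displaystyle\limsup_{T\to\infty}\bar R_T(p)/\sqrt T\ge\bar c+\kappa$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix \ref{app:players}. Table \ref{tab:summary} collects the constants.

\begin{table}[ht]
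\centering
\begin{tabular}{|l|c|c|}
\hline
 & \emph{Pseudoregret} & \emph{Regret}\\ \hline
Worst constant gap, optimal (myopic) player \cite{KK} & $.530$ & $.572$\\ \hline
Time-varying gap, optimal player & $\sqrt{1-2/\pi}\approx.603$ & $\max L\approx.611$\\ \hline
Time-varying gap, myopic player & $\sqrt{2/\pi}\approx.798$ & $\sqrt{2/\pi}\approx.798$\\ \hline
\end{tabular}
\medskip
\caption{Coefficients of $\sqrt T$ in the vanishing gap regime.}
\label{tab:summary}
\end{table}

\subsection{Any number of experts}\label{sec:experts}

Exploration is also unnecessary when all rewards are revealed. Fix $k\ge2$. The adversary chooses means $\mu_{i,t}\in[-\delta,\delta]$, $1\le i\le k$, in advance, with no symmetry constraint. The rewards $g_{i,t}\in\{\pm1\}$ are independent with these means, and the player sees the whole vector $g_t$ after choosing $I_t$. Let $\bar R^*_{T,k}$ be the minimax pseudoregret. The relevant profile is
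\begin{equation}\label{eq:Fk}
F(x)=\PP\Big(\max_{2\le i\le k}Z_i>Z_1+x\Big)=1-\int_\R\phi(z)\Phi(z+x)^{k-1}dz,\qquad0\le x<\infty .
\end{equation}

\begin{theorem}\label{thm:experts}
Let $k\ge2$ and let $F$ be given by \eqref{eq:Fk}. Under \eqref{eq:regime},
\[
\lim_{T\to\infty}\frac{\bar R^*_{T,k}}{\sqrt T}=c_k:=\Big(\int_0^\infty2xF(x)^2\,dx\Big)^{1/2}.
\]
\end{theorem}

For example, $c_2=\bar c/\sqrt2$, since each period now provides two observations. For $k\ge3$ the supremum in \eqref{eq:h} is multidimensional. The following Gaussian inequality reduces it to configurations with one good expert and $k-1$ equal ones.

\begin{lemma}\label{lem:rearrangement}
Let $\Psi(y)=\E\max_i(y_i+Z_i)-y_1$ on $\R^k$. For every $y$ there is a $z\ge0$ such that
\[
\Psi(ze_1)\le\Psi(y)\quad\text{and}\quad\Delta\Psi(ze_1)\ge\Delta\Psi(y).
\]
\end{lemma}

The pseudoregret results can be restated for individual sequences. By a \emph{$\delta$-noisy} observation of a bit we mean the bit flipped with probability $(1-\delta)/2$, independently of everything else.

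\begin{corollary}\label{cor:noisy}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item Suppose a binary sequence, fixed in advance, is predicted from $\delta$-noisy observations of its past. The minimax expected number of mistakes in excess of the better constant prediction is $(\bar c+o(1))\sqrt T/(2\delta)$.
\item Suppose $k$ experts have losses in $\{0,1\}$, fixed in advance, and after each period the player receives $\delta$-noisy observations of all $k$ losses. The minimax expected regret, measured in the true losses, is $(c_k+o(1))\sqrt T/(2\delta)$.
\end{enumerate}
\end{corollary}

The results of this subsection are proved in Appendix \ref{app:experts}.

\section{Relationship to existing results}\label{sec:existing}

The closest work is \cite{KK}, which covers constant sequences $\eps$ and from which we take the reduction to a single sequence of signs. At the other extreme, $\delta=1$, the pseudoregret problem is Cover's binary prediction game \cite{Cov}, whose constant is $\sqrt{2/\pi}$. These results confined the pseudoregret constant in our regime to $[.530,.798]$, and Theorem \ref{thm:pseudo} identifies it. The theorem also limits what symmetric instances can prove. Since $\bar c<.612$, no symmetric instance with a vanishing gap, stationary or not, recovers Bather's pseudoregret lower bound $.612\sqrt T$ for the general two-armed Bernoulli bandit \cite{Bat}.

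Prediction of an individual sequence from noisy observations is closely related to the sequential compound decision problem, for which bounds of order $\sqrt T$ are classical \cite{VR}. Weissman, Merhav and Somekh-Baruch \cite{WMS} gave upper bounds for binary sequences. Resler and Mansour \cite{RM} studied the model of Corollary \ref{cor:noisy}(2). They proved the upper bound $2\sqrt{T\log k}/\delta$ and, for large $k$, a lower bound of the same order. We are not aware of an earlier determination of the leading constant in either noisy model. In the noiseless finite-horizon expert problem, explicit leading constants have been found for two \cite{Cov}, three \cite{ABG}, four \cite{BEZ} and five \cite{CD} experts. In the very noisy limit, one formula covers all $k$. The literature on dynamic regret, such as \cite{BGZ}, also allows time-varying means, but it compares the player with the best arm of each period.

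Several of our tools are borrowed. The weighted player follows a perturbed leader, an idea due to Hannan \cite{Han}, and such players are analyzed as gradients of a smoothed maximum in \cite{ALST}. Unequal weights on past observations appear in dual averaging \cite{Nes}. The use of heat potentials with Taylor expansion follows \cite{KKW,KK}, and our normal approximation is Lindeberg's replacement argument. Configurations with one good alternative and $k-1$ equal ones are the traditional worst cases in selecting the best normal population \cite{Bec,Som}, although we have not seen Lemma \ref{lem:rearrangement} in that literature.

\section{Conclusion}\label{sec:conclusion}

Allowing a vanishing gap to vary in time raises the constants of \cite{KK} to exactly $\sqrt{1-2/\pi}$ and $\max L$. Changes of sign, oscillations and secrecy about the gap sequence add nothing to a known growing gap. The single optimal player of the stationary problem gives way to players tuned to the horizon and the criterion, and this tuning is necessary.

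Our error terms are $o(\sqrt T)$, whereas \cite{KK} obtains $O(1)$ for a constant gap. We have not determined the best constant for horizon-free players, or the minimax constant for a fixed $\delta\in(0,1)$, which would connect Theorem \ref{thm:pseudo} to Cover's result.

\appendix

\section{Proof of Lemma \ref{lem:verification}}\label{app:verification}

Write $\lambda=\lambda_{r,b}$, $w_t=w(s_t)$, $x_t=x(s_t)$ and $\omega=\delta^2+T^{-1/2}$. Implied constants depend only on $d,F,r,b$. By homogeneity,
\[
u(\xi,x):=\E\psi(\xi+xZ)=x\Psi(\xi/x).
\]
This function solves the heat equation with time variable $x^2/2$. Our potential is $U=u(\cdot,r)\ge0$, which satisfies $\nabla U(\xi)=\nabla\Psi(\xi/r)$. Since $\psi$ is $2$-Lipschitz, the derivatives of $U$ of orders one through five are $O(1)$.

\subsection{Summation by parts}
The vector $X_t$ is independent of $\xi_t$. Also $X_{i,t}^2=1$, and $|\E X_{i,t}X_{j,t}|\le\delta^2$ for $i\ne j$. Taylor's theorem therefore gives
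\[
\E U(\xi_{t+1})-\E U(\xi_t)=\frac{w_t}{\sqrt T}\E\langle\nabla U(\xi_t),\mu_t\rangle+\frac{w_t^2}{2T}\E\Delta U(\xi_t)+O(\omega/T).
\]
Divide by $w_t$, sum by parts, and discard the final term $-\E U(\xi_0)/w(1)\le0$. The left side of \eqref{eq:verification} is then at most
\begin{equation}\label{eq:parts}
\frac{U(0)}{w(0)}+\sum_t\Big[\frac{w_t}{2T}\E\Delta U(\xi_t)+\Big(\frac1{w_{t+1}}-\frac1{w_t}\Big)\E U(\xi_{t+1})\Big]+O(\omega).
\end{equation}
The first term equals $rF(r)\Psi(0)/\lambda$. In the sum we may replace $U(\xi_{t+1})$ by $U(\xi_t)$, because they differ by $O(T^{-1/2})$ and their coefficient is $O(1/T)$.

\subsection{Normal approximation}
Let $f$ be $U$ or $\Delta U$. In $\E f(\xi_t)$, replace the centered summands $w_\tau(X_\tau-\mu_\tau)/\sqrt T$ one at a time by independent centered Gaussian vectors with covariance $\big(\int_{s_\tau}^{s_{\tau+1}}w^2\big)\mathrm{Id}$. At each step the means agree, the covariances differ by $O(\delta^2/T+T^{-2})$, and the third absolute moments are $O(T^{-3/2})$. Since $f$ has bounded second and third derivatives, the total change is $O(\omega)$.

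Set $y_t=\E\xi_t/x_t$. By \eqref{eq:clock} we obtain
\[
\E U(\xi_t)=x_t\Psi(y_t)+O(\omega),\qquad
\E\Delta U(\xi_t)=\frac{\Delta\Psi(y_t)}{x_t}+O(\omega).
\]

\subsection{Maximization at each time}
By \eqref{eq:weights} and \eqref{eq:clock}, $1/w=F(x)/\lambda$ and $x'=w^2/(2x)$. Hence
\[
\frac{w_t}{2Tx_t}=\frac1\lambda\int_{x_t}^{x_{t+1}}F(x)\,dx+O(T^{-2}),\qquad
x_t\Big(\frac1{w_{t+1}}-\frac1{w_t}\Big)=\frac1\lambda\int_{x_t}^{x_{t+1}}xF'(x)\,dx+O(T^{-2}).
\]
We have $\Delta\Psi=O(1)$ and $\Psi(y_t)=O(1+|y_t|)=O(\sqrt T)$. So the $t$th summand in \eqref{eq:parts} equals
\[
\frac1\lambda\int_{x_t}^{x_{t+1}}\big[F(x)\Delta\Psi(y_t)+xF'(x)\Psi(y_t)\big]dx+O(\omega/T).
\]
The integrand is at most $h(x)$, and the intervals $[x_t,x_{t+1}]$ partition $[r,b]$. This proves \eqref{eq:verification}. \qed

\section{Proof of the lower bounds in Theorems \ref{thm:pseudo} and \ref{thm:regret}}\label{app:lower}

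Let $0<S<1$, and let $w$ be any positive continuous function on $[0,S]$. Put $x(s)^2=\int_0^sw^2$ and $\eps_t=w(s_t)T^{-1/2}\one_{s_t\le S}$. By \eqref{eq:regime}, the sequences $\pm\eps$ are admissible for large $T$. Let $\E_0$ denote expectation when the $X_t$ are fair signs, and set
\[
D_t=\frac12\prod_{\tau<t}(1+\eps_\tau X_\tau)-\frac12\prod_{\tau<t}(1-\eps_\tau X_\tau).
\]
The two products are the likelihood ratios of the observations under $\eps$ and $-\eps$. Thus, for every player,
\begin{equation}\label{eq:bayes}
\frac{G(p,\eps)+G(p,-\eps)}2=\frac1T\sum_{s_t\le S}w(s_t)\E_0[\sigma_tD_t]
=\frac1T\sum_{s_t\le S}w(s_t)\E_0|D_t|-K_T(p;w,S),
\end{equation}
where
\begin{equation}\label{eq:K}
K_T(p;w,S):=\frac1T\sum_{s_t\le S}w(s_t)\,\E_0\big[|D_t|-\sigma_tD_t\big].
\end{equation}
Each term of \eqref{eq:K} is nonnegative and does not depend on $S$.

The logarithms of the two products are $\pm\sum_{\tau<t}\eps_\tau X_\tau-\frac12\sum_{\tau<t}\eps_\tau^2+O(T^{-1/2})$. If $s_t\to s\le S$, the central limit theorem shows that, under $\E_0$,
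\begin{equation}\label{eq:clt}
D_t\ \Longrightarrow\ e^{-x(s)^2/2}\sinh\Big(\int_0^sw\,dB\Big),
\end{equation}
where $B$ is a Brownian motion. Since $\E_0D_t^2\le\prod_\tau(1+\eps_\tau^2)$ is bounded,
\[
\E_0|D_t|\to e^{-x(s)^2/2}\,\E|\sinh(x(s)Z)|=\beta(x(s)).
\]
By bounded convergence, the last sum in \eqref{eq:bayes}, including its factor $1/T$, tends to $\int_0^Sw\,\beta(x)\,ds$. Also $A\to\int_0^Sw\,ds$.

Now take $w=w_a$. By \eqref{eq:weights}, $w_a\cdot(\beta(a)-\beta(x_a))=\lambda(a)$. Hence, uniformly in $p$,
\[
\beta(a)A-\frac{G(p,\eps)+G(p,-\eps)}2=S\lambda(a)+K_T(p;w_a,S)+o(1).
\]
A supremum over gap sequences is at least the average over $\pm\eps$. So \eqref{eq:exact} and \eqref{eq:dual} give, for $0<a<\infty$,
\begin{align*}
\bar R_T(p)/\sqrt T&\ge S\lambda(\infty)+K_T(p;w_\infty,S)-o(1),\\
R_T(p)/\sqrt T&\ge\sqrt2\,\phi(a)+S\lambda(a)+K_T(p;w_a,S)-o(1).
\end{align*}
Apply these bounds with $S'\in(S,1)$, use that $K_T$ is nondecreasing in its last argument, and let $S'\to1$. For fixed $S<1$ and $a<\infty$ we obtain, uniformly in $p$,
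\begin{equation}\label{eq:lower}
\frac{\bar R_T(p)}{\sqrt T}\ge\bar c+K_T(p;w_\infty,S)-o(1),\qquad
\frac{R_T(p)}{\sqrt T}\ge L(a)+K_T(p;w_a,S)-o(1).
\end{equation}
Since $K_T\ge0$, both lower bounds follow. \qed

\section{Proofs of Lemma \ref{lem:maximizer} and the upper bounds}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:maximizer}}
By \eqref{eq:Psia}, the function to be maximized is
\begin{equation}\label{eq:q}
q(y)=2F_\alpha(x)\phi(y)-2x\phi(x)\Psi_a(y),
\qquad\text{with}\quad
q'(y)=2x\phi(x)F_a(y)-2y\phi(y)F_\alpha(x).
\end{equation}
The derivative is positive for $y\le0$ and negative for $y\ge a$. For $0<y<a$ it has the sign of $N_a(y)-N_\alpha(x)$, where
\[
N_a(y):=\frac{F_a(y)}{2y\phi(y)}=\int_1^{a/y}e^{-y^2(v^2-1)/2}\,dv .
\]
On $(0,a)$ the function $N_a$ decreases strictly from $\infty$ to $0$. So the unique maximizer is the solution of $N_a(y)=N_\alpha(x)$, and this solution is $y=x$ when $a=\alpha$.

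For finite $a$, the ratio $\theta=y/a$ solves
\[
\int_1^{1/\theta}e^{-a^2\theta^2(v^2-1)/2}\,dv=N_\alpha(x).
\]
The left side has strictly negative partial derivatives in both $a$ and $\theta\in(0,1)$. By the implicit function theorem, $\theta$ is smooth and decreasing in $a$. \qed

\subsection{The upper bound in Theorem \ref{thm:pseudo}}
We will use the following identity, which holds for any function $\Psi_0$ of one variable with $\Psi_0'=-F$:
\begin{equation}\label{eq:identity}
F\,(\Psi_0+xF)+xF'\Psi_0=(xF\Psi_0)'+2xF^2 .
\end{equation}
Let $h(x,a)$ denote the function \eqref{eq:h} for $F=F_\alpha$ and $\Psi=\Psi_a$. By \eqref{eq:Psia}, $\Psi_\alpha''=\Psi_\alpha+xF_\alpha$. Lemma \ref{lem:maximizer} therefore shows that $h(x,\alpha)$ is the left side of \eqref{eq:identity} with $\Psi_0=\Psi_\alpha$. The product $xF_\alpha\Psi_\alpha$ vanishes at both ends of $(0,\alpha)$, so
\begin{equation}\label{eq:integral}
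\int_0^\alpha h(x,\alpha)\,dx=\lambda(\alpha)^2\qquad\text{for every }0<\alpha\le\infty .
\end{equation}

A weighted player $p$ treats the arms symmetrically, so in bounding her regret or pseudoregret we may assume $A\ge0$. Take $\alpha=a=\infty$. Then \eqref{eq:exact}, \eqref{eq:link} and Lemma \ref{lem:verification} give
\[
\limsup_{T\to\infty}\frac{\bar R_T(p)}{\sqrt T}\le\frac1{\lambda_{r,b}}\Big(2\phi(0)rF_\infty(r)+\int_r^bh(x,\infty)\,dx\Big).
\]
By \eqref{eq:integral}, the right side tends to $\lambda(\infty)=\bar c$ as $(r,b)\to(0,\infty)$. \qed

\subsection{The upper bound in Theorem \ref{thm:regret}}
By \eqref{eq:dlambda},
\begin{equation}\label{eq:dL}
L'(a)=a\phi(a)\Big[\frac4{a\lambda(a)}\int_0^ax^2\phi(x)\,dx-\sqrt2\Big].
\end{equation}
As $a\to0$ we have $\lambda(a)^2\sim\frac23\phi(0)^2a^4$, so the bracket tends to $\sqrt{8/3}-\sqrt2>0$. As $a\to\infty$ it tends to $-\sqrt2$. Thus $L$ increases near $0$ and eventually decreases to $\bar c$. It has a maximizer $\alpha\in(0,\infty)$, with $L'(\alpha)=0$ and $c=L(\alpha)>\bar c$.

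Let $p$ be the weighted player with profile $F_\alpha$. The constant in Lemma \ref{lem:verification} does not depend on $\psi$, so \eqref{eq:dual} and \eqref{eq:link} give
\[
\limsup_{T\to\infty}\frac{R_T(p)}{\sqrt T}\le\sup_{0<a<\infty}\Big[\sqrt2\,\phi(a)+\frac1{\lambda_{r,b}}\Big(2\phi(0)rF_\alpha(r)+\int_r^bh(x,a)\,dx\Big)\Big].
\]
In \eqref{eq:q} we have $q\le2\phi(0)$ and $q(0)\ge-4\phi(0)\phi(1)$, so $|h(x,a)|\le1$. As $(r,b)\to(0,\alpha)$, the expression in brackets therefore converges, uniformly in $a$, to
\[
\Lambda(a):=\sqrt2\,\phi(a)+\frac1{\lambda(\alpha)}\int_0^\alpha h(x,a)\,dx .
\]
By \eqref{eq:integral}, $\Lambda(\alpha)=c$. It remains to show that $\alpha$ maximizes $\Lambda$.

We have $\partial_a\Psi_a(y)=-2\phi(a)y$, and $q'$ vanishes at $y(x,a)$. Hence $\partial_ah(x,a)=4x\phi(x)\phi(a)\,y(x,a)$. This is bounded because $0<y(x,a)<a$, so we may differentiate under the integral:
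\[
\Lambda'(a)=a\phi(a)\Big[\frac4{\lambda(\alpha)}\int_0^\alpha x\phi(x)\frac{y(x,a)}a\,dx-\sqrt2\Big].
\]
By Lemma \ref{lem:maximizer}, this bracket is decreasing in $a$. At $a=\alpha$ it equals the bracket in \eqref{eq:dL}, which is zero there. So $\Lambda$ increases on $(0,\alpha)$ and decreases on $(\alpha,\infty)$. \qed

\section{Proofs of Proposition \ref{prop:myopic} and Theorem \ref{thm:nouniversal}}\label{app:players}

\subsection{The myopic player}
Let $\zeta_t=\sum_{\tau<t}X_\tau$. We have $|\zeta_{t+1}|-|\zeta_t|=X_t\sgn\zeta_t+\one_{\zeta_t=0}$. For the myopic player this gives
\begin{equation}\label{eq:tanaka}
\eps_t\E\sigma_t=\E|\zeta_{t+1}|-\E|\zeta_t|-\PP(\zeta_t=0).
\end{equation}
Both $\sum_tg_{1,t}$ and $-\sum_tg_{2,t}$ have the law of $\zeta_0$, so $\sqrt T\,\E|Y|\le\E|\zeta_0|$. Summing \eqref{eq:tanaka} and using \eqref{eq:exact},
\[
\bar R_T(p^m,\eps)\le R_T(p^m,\eps)\le\sum_t\PP(\zeta_t=0).
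\]
The probability vanishes when $n=T+t$ is odd. For even $n$, use Fourier inversion and the bound $|\E e^{i\theta X_\tau}|^2\le1-(1-\delta^2)\sin^2\theta$. As $n\to\infty$ and $\delta\to0$, Laplace's method gives
\[
\PP(\zeta_t=0)\le\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-n(1-\delta^2)(\sin^2\theta)/2}\,d\theta=(1+o(1))\sqrt{\frac2{\pi n}} .
\]
Summing over even $n<T$ yields the upper bound $(1+o(1))\sqrt{2T/\pi}$.

For the lower bound, let $n=\lceil T^{3/4}\delta^{-1/2}\rceil$. By \eqref{eq:regime}, $n=o(T)$ and $n\delta/\sqrt T\to\infty$. Take $\eps_t=0$ for $t<-n$ and $\eps_t=\delta$ for $t\ge-n$. Then $\E|\zeta_0|\le(n^2\delta^2+T)^{1/2}=n\delta+o(\sqrt T)$. Summing \eqref{eq:tanaka} over $t\ge-n$ gives
\[
\bar R_T(p^m,\eps)\ge n\delta-\E|\zeta_0|+\E|\zeta_{-n}|\ge(1-o(1))\sqrt{2T/\pi},
\]
because $\zeta_{-n}$ is a sum of $T-n$ fair signs. \qed

\subsection{Proof of Theorem \ref{thm:nouniversal}}
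We claim that if $w$ and $\tilde w$ are positive, continuous and not proportional on $[0,S]$, then
\begin{equation}\label{eq:conflict}
\liminf_{T\to\infty}\ \inf_p\big[K_T(p;w,S)+K_T(p;\tilde w,S)\big]>0 .
\end{equation}
Let $D_t$ and $\tilde D_t$ be the corresponding variables from Appendix \ref{app:lower}. When they have opposite signs, $\sigma_t$ disagrees with one of them. By \eqref{eq:K}, the bracket in \eqref{eq:conflict} is therefore at least
\[
\frac2T\sum_{s_t\le S}\E_0\,\Gamma\big(w(s_t)D_t,\tilde w(s_t)\tilde D_t\big),
\qquad\text{where }\Gamma(v,\tilde v)=\min(|v|,|\tilde v|,1)\one_{v\tilde v<0}.
\]
This expression does not involve $p$. The function $\Gamma$ is bounded and continuous, and \eqref{eq:clt} holds jointly for $D_t$ and $\tilde D_t$ with the same Brownian motion. So the expression converges to the integral over $[0,S]$ of a nonnegative function of $s$. For $s$ near $S$, the Gaussian vector $(\int_0^sw\,dB,\int_0^s\tilde w\,dB)$ is nondegenerate. Its entries then have opposite signs with positive probability, and the integrand is positive. This proves \eqref{eq:conflict}.

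By \eqref{eq:clock}, $\int_0^1w_a^2=a^2$. In particular, $w_\infty$ is not square integrable on $[0,1)$. Hence any positive continuous square integrable $\tilde w$ fails to be proportional to $w_\infty$ on some $[0,S]$ with $S<1$.

For part (1), take $\tilde w=w_\alpha$. Add the two inequalities in \eqref{eq:lower}, with $a=\alpha$, and apply \eqref{eq:conflict}.

For part (2), take $\tilde w(s)=w_\infty(s/2)/\sqrt2$, which is bounded on $[0,1)$. Round by round, the gaps generated by $\tilde w$ at horizon $T$ equal those generated by $w_\infty$ at horizon $2T$. A horizon-free player therefore has $K_T(p;\tilde w,S)=\sqrt2\,K_{2T}(p;w_\infty,S/2)$. By \eqref{eq:lower},
\[
\Big(\frac{\bar R_T(p)}{\sqrt T}-\bar c\Big)+\sqrt2\Big(\frac{\bar R_{2T}(p)}{\sqrt{2T}}-\bar c\Big)\ge K_T(p;w_\infty,S)+K_T(p;\tilde w,S)-o(1),
\]
and \eqref{eq:conflict} completes the proof. \qed

\section{Proofs of the results for experts}\label{app:experts}

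\subsection{Proof of Lemma \ref{lem:rearrangement}}
Let $M(y)=\E\max_i(y_i+Z_i)$ and $H=\Delta M=\Delta\Psi$. The derivative
\[
P_i(y):=\partial_iM(y)=\int_\R\phi(z-y_i)\prod_{n\ne i}\Phi(z-y_n)\,dz\ \in(0,1)
\]
is the probability that $y_i+Z_i$ is the largest coordinate. It is unchanged when a constant is added to all coordinates of $y$. Gaussian integration by parts gives $H=M-\langle y,P\rangle$. Since $\partial_iP_l=\partial_lP_i$, it follows that
\begin{equation}\label{eq:dH}
\partial_iH=-\sum_ly_l\,\partial_lP_i .
\end{equation}

We first show that
\begin{equation}\label{eq:odds}
\partial_l\log P_i\le\partial_l\log P_j\qquad\text{if }y_i<y_j\text{ and }l\notin\{i,j\}.
\end{equation}
Let $m=\phi/\Phi$. The formula $1/m(z)=\int_0^\infty e^{zv-v^2/2}dv$ shows that $m$ is decreasing and log-concave. Let $\nu_i$ be the probability measure with density proportional to $m(z-y_i)\prod_n\Phi(z-y_n)$. Then
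\[
\partial_l\log P_i=-\int m(z-y_l)\,\nu_i(dz),
\]
and likewise for $j$. The density $d\nu_j/d\nu_i$ is proportional to $m(z-y_j)/m(z-y_i)$, which is nondecreasing in $z$ by log-concavity. So $\nu_j$ stochastically dominates $\nu_i$. Since $m$ is decreasing, \eqref{eq:odds} follows.

Exchanging $y_1$ with the largest coordinate preserves $H$ and does not increase $\Psi$. We may thus assume $y_1=\max_iy_i$. If $y_2=\dots=y_k$, we are done, because $\Psi$ and $H$ are invariant under common shifts of the coordinates.

Otherwise, let $v<v'$ be the two smallest distinct values among $y_2,\dots,y_k$. Let $\mathcal A,\mathcal B\subset\{2,\dots,k\}$ be the sets of indices where they occur. Write $P_{\mathcal A}=\sum_{i\in\mathcal A}P_i$, define $P_{\mathcal B}$ similarly, and put $Q=\log(P_{\mathcal A}/P_{\mathcal B})$. Move the two groups toward each other according to
\[
\dot v=1/P_{\mathcal A},\qquad\dot v'=-1/P_{\mathcal B},
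\]
keeping the other coordinates fixed. Both speeds are at least one, so the groups meet in finite time. Along the way $\dot\Psi=P_{\mathcal A}\dot v+P_{\mathcal B}\dot v'=0$. By \eqref{eq:dH} and the shift invariance of $Q$,
\[
\dot H=-\sum_ly_l\,\partial_lQ=-\sum_l(y_l-v')\,\partial_lQ .
\]
We split the last sum into three parts.
\begin{itemize}
\item The indices in $\mathcal B$ contribute zero.
\item The indices in $\mathcal A$ contribute $(v-v')\sum_{l\in\mathcal A}\partial_lQ\le0$, because raising all these coordinates increases $P_{\mathcal A}$ and decreases $P_{\mathcal B}$.
\item Every other index $l$ has $y_l\ge v'$. It also has $\partial_lQ\le0$ by \eqref{eq:odds}, because the $P_i$ and their $l$th derivatives agree within each group.
\end{itemize}
Hence $\dot H\ge0$. When the groups meet, the number of distinct values among $y_2,\dots,y_k$ drops by one, and $y_1$ is still the largest coordinate. After at most $k-2$ such steps, $y_2=\dots=y_k\le y_1$. \qed

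\subsection{The upper bound in Theorem \ref{thm:experts}}
The function \eqref{eq:Fk} is a profile with Gaussian decay. Define $\xi_t$ by \eqref{eq:xi} with $X_t=g_t$, and let the player choose expert $i$ with probability $P_i(\xi_t/r)$. By symmetry, it suffices to bound her expected regret against expert 1. Take $\psi(y)=\max_iy_i-y_1$. Then $-\nabla\Psi=e_1-P$, so this regret, divided by $\sqrt T$, is the left side of \eqref{eq:verification}.

Since $F>0$ and $F'\le0$, Lemma \ref{lem:rearrangement} restricts the supremum in \eqref{eq:h} to $y=ze_1$ with $z\ge0$. Let $\Psi_0(z)=\Psi(ze_1)$. Then $\Psi_0'=-F$, and $\Delta\Psi(ze_1)=\Psi_0(z)+zF(z)$ by the formula for $H$ above. The $z$-derivative of the function being maximized is therefore
\[
F(x)\,zF'(z)-xF'(x)\,F(z)=F(x)F(z)\big(\eta(x)-\eta(z)\big),\qquad\eta(z):=-\frac{zF'(z)}{F(z)}.
\]
Pr\'ekopa's theorem \cite{Pre} states that marginals of log-concave functions are log-concave. It applies to
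\[
F(x)=(k-1)\iint\one_{v-z>x}\,\phi(v)\Phi(v)^{k-2}\phi(z)\,dv\,dz .
\]
So $-F'/F$ is nonnegative and nondecreasing, $\eta$ is nondecreasing on $[0,\infty)$, and the supremum is attained at $z=x$.

By \eqref{eq:identity}, $h=(xF\Psi_0)'+2xF^2$. The product $xF\Psi_0$ vanishes at $0$ and $\infty$. Hence the main term in \eqref{eq:verification} tends to $\lambda_{0,\infty}=c_k$ as $(r,b)\to(0,\infty)$. \qed

\subsection{The lower bound in Theorem \ref{thm:experts}}
Define $w$ and $x$ by \eqref{eq:weights} with the profile \eqref{eq:Fk} and $(r,b)=(0,\infty)$. Fix $S<1$ and let $\eps_t=w(s_t)T^{-1/2}\one_{s_t\le S}$. Choose $j$ uniformly from $\{1,\dots,k\}$ and set $\mu_t=\eps_te_j$. These means are admissible for large $T$.

Given $j$, the likelihood ratio of the past with respect to fair signs is $\ell_{j,t}=\prod_{\tau<t}(1+\eps_\tau g_{j,\tau})$. Every player thus satisfies
\[
\PP(I_t=j)=\frac1k\,\E_0\,\ell_{I_t,t}\le\frac1k\,\E_0\max_i\ell_{i,t}.
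\]
As in Appendix \ref{app:lower}, if $s_t\to s\le S$, the right side converges to
\[
\frac1k\,\E\max_ie^{x(s)Z_i-x(s)^2/2}=\E\big[e^{x(s)Z_1-x(s)^2/2}\one_{Z_1=\max_iZ_i}\big]=1-F(x(s)).
\]
The average pseudoregret is $\sum_t\eps_t\PP(I_t\ne j)$. Therefore
\[
\liminf_{T\to\infty}\frac{\bar R^*_{T,k}}{\sqrt T}\ge\int_0^Sw(s)F(x(s))\,ds=Sc_k .
\]
Letting $S\to1$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:noisy}}
For a fixed player, the expected regret against expert $j$ is $\sum_t\langle e_j-\E p_t,\mu_t\rangle$. The vector $\E p_t$ depends only on the means before time $t$, and it is affine in each of them separately. So the whole sum is affine in each $\mu_{i,t}$ separately, and its maximum over $[-\delta,\delta]^{kT}$ is attained at a vertex.

A vertex has the form $\mu_{i,t}=\delta(1-2l_{i,t})$ with $l_{i,t}\in\{0,1\}$. There $(1-g_{i,t})/2$ is a $\delta$-noisy observation of $l_{i,t}$, and the pseudoregret is $2\delta$ times the expected regret for the losses $l_{i,t}$. Part (2) now follows from Theorem \ref{thm:experts}.

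The same argument applies to $\pm A-G(p,\eps)$, which is affine in each $\eps_t$. At a vertex, $X_t$ is a $\delta$-noisy observation of the sign $\eps_t/\delta$, and $\sigma_t$ is a prediction of that sign. Part (1) follows from Theorem \ref{thm:pseudo}. \qed

\end{document}
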